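# THE CRITICAL RATE OF PAIRWISE MIXING IN A LINEAR STOCHASTIC APPROXIMATION METHOD

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and Summary

This paper starts from the a.s. convergence theorem of M. Watanabe ([14]) for a Robbins–Monro procedure ([11]) with dependent observations, and asks how far its dependence assumption can be weakened.

Given observations $Y_1,Y_2,\dots$, the procedure is

$$X_n=X_{n-1}-a_n\{(X_{n-1}-\theta_n)A_n(Y_n)+\Gamma_n(Y_n)\}.\tag{1.1}$$

Watanabe proved that $X_n-\theta_n\to0$ a.s. under the assumptions listed in Section 3. They restrict the size of the noise by

$$\sum a_n^{1+\delta}\left(1+\mathrm E\|A_n(Y_n)\|^2+\mathrm E\|\Gamma_n(Y_n)\|^2\right)<\infty,\tag{1.2}$$

where $0<\delta\le1/7$. They restrict the dependence by the two conditions of the strong law of Iosifescu and Theodorescu ([5]). Condition (C1) keeps one $\phi$-coefficient between past and future below 1. Condition (C2) is $\sum\rho_n^{1/2}<\infty$, where $\rho_n$ is the $\phi$-coefficient between two single observations $n$ steps apart.

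We replace (C2) by $\rho_n\le r_n$, where $\{r_n\}$ is positive and non-increasing, and keep the other assumptions. For such a sequence, $\sum r_n^{1/2}<\infty$ forces $r_n=o(n^{-2})$. We give three counterexamples, each with a corresponding convergence theorem.

1. Let $0<\delta<1$. If $\sum r_n^{1/\delta}=\infty$, the procedure can diverge a.s. If the series converges and $n^\delta r_n$ is non-increasing, the procedure converges. For $\delta=1/7$ and such regular rates, the right exponent in (C2) is therefore $7$ instead of $1/2$.

2. Let $0<\delta<1$ and fix admissible gains for which $a_{n+1}^{-1}-a_n^{-1}$ is bounded, such as $a_n=1/n$. Among rates with $\inf r_{2n}/r_n>0$, convergence is guaranteed if and only if $r_n=O((n\log n)^{-\delta})$.

3. The scalar case $\delta=1$, $a_n=1/n$, $A_n=1$ is the strong law of [5]. Here the critical power is $3/2$, not the value 1 suggested by letting $\delta\uparrow1$. The law can fail whenever $n^{3/2}r_n$ is unbounded, even for a $\phi$-mixing sequence. Under (C1) it holds if $r_n=O(n^{-3/2}(\log n)^{-4})$. The logarithmic gap is left open.

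The examples are non-stationary and have unbounded variances, as the assumptions of [14] and [5] allow.

Later theorems on linear procedures, such as those of Györfi ([3]), Walk and Zsidó ([13]) and Kouritzin and Sadeghi ([6]), assume laws of large numbers for the coefficients. They do not say which decay of $\rho_n$ is needed. The relation between moments and gains for martingale difference noise is studied in [8]. For the coefficient between the whole past and the whole future, a logarithmic rate already bounds the variance of a sum (Utev [12]), but $\rho_n$ does not control that coefficient.

The classical tool for pairs is the bound $2\rho_n^{1/2}$ on correlations, which leads to the powers $2\delta$ and $2$ in place of $\delta$ and $3/2$. Peligrad's refinement removes the square root if the time-reversed coefficient is equally small (see [1], (1.13)). We make no such assumption.

Several devices below are borrowed. Quantile functions enter covariance bounds as in Rio ([10]). Lemma 2.2 is a Menshov–Rademacher argument for products, in the spirit of Lyons and Yang ([7]). Lemma 2.4 uses densities of Farlie–Gumbel–Morgenstern type and Kakutani's method of Hellinger distances. Lemma 2.5 is of Ottaviani and Hoffmann-Jørgensen type (compare [5], [9]). For interpolation between measures of dependence, see Bradley and Bryc ([2]).

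Section 2 contains the formulation and five lemmas. Section 3 proves the first result, and Section 4 proves the other two.

## 2. Formulation and Preliminaries

Vectors are rows. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_p$ for the $L^p$-norm. An *interval* is a finite set of consecutive integers. Constants $C$ may change from line to line.

Put $\mathcal A_n=\sigma(Y_n)$, $\mathcal F_m^n=\sigma(Y_i:m\le i\le n)$, and

$$\phi(\mathcal A',\mathcal A'')=\sup_{B\in\mathcal A''}\|P(B|\mathcal A')-P(B)\|_\infty,\qquad \rho_n=\sup_m\phi(\mathcal A_m,\mathcal A_{m+n}),\qquad\rho_0=1.\tag{2.1}$$

The sequence is *$\phi$-mixing* if $\sup_m\phi(\mathcal F_1^m,\mathcal F_{m+n}^\infty)\to0$. For $\mathcal A'$-measurable $f$ and $\mathcal A''$-measurable $g$ we have the elementary inequality

$$|\mathrm{Cov}(f,g)|\le2\phi(\mathcal A',\mathcal A'')\|f\|_1\|g\|_\infty.\tag{2.2}$$

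The symbols $f_i,g_i$ always denote real $\mathcal A_i$-measurable variables. A *rate* is a positive non-increasing sequence.

**PROCEDURE.** Starting from a constant $X_0=\theta_0\in R^N$, put

$$X_n=X_{n-1}-a_n\Phi_n(X_{n-1},Y_n).\tag{2.3}$$

**PROBLEM.** Find the rates $\{r_n\}$ for which $\rho_n\le r_n$ can take the place of (C2).

The first lemma removes the square root. Its proof sorts the parts of the variables into classes within which a later part is never at a rarer quantile level than an earlier one, apart from negligible terms. In that order (2.2) loses nothing.

**LEMMA 2.1.** *Let $0<\delta<1$ and $\gamma_k=\sup_{n\ge2^k}n\rho_n^{1/\delta}$. Let $\{a_i\}$ be positive and non-increasing on an interval $J$. Suppose that either*

(a) $\sum\gamma_k<\infty$, *or*

(b) $\rho_n=O((n\log n)^{-\delta})$ *and* $\max_Ja_i\le D\min_Ja_i$.

*Then for centered square integrable $f_i$,*

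$$\mathrm E\Big(\sum_Jf_i\Big)^2\le C\Big(\sum_Ja_i\Big)^{1-\delta}\sum_Ja_i^{\delta-1}\mathrm Ef_i^2,\tag{2.4}$$

*where $C$ depends only on $\delta$, $\{\rho_n\}$ and, in case* (b), $D$.

PROOF. We may take $J=\{1,\dots,n\}$ and $\sum a_i=1$, so that $a_i\le1/i$. In both cases $\rho_k\le Ck^{-\delta}$ for $k\ge1$.

Let $q_i(u)=\inf\{t\ge0:P(|f_i|>t)\le u\}$. For $m\ge0$ put

$$f_{i,m}=f_i\,1\{q_i(4^{-m})<|f_i|\le q_i(4^{-m-1})\},\qquad c_{i,m}=2^{-m}q_i(4^{-m-1}).$$

Then $f_i=\sum_mf_{i,m}$ in $L^2$, and

$$\|f_{i,m}\|_\infty\le2^mc_{i,m},\qquad\|f_{i,m}\|_1\le2^{-m}c_{i,m},\qquad\sum_mc_{i,m}^2\le6\int_0^1q_i^2=6\,\mathrm Ef_i^2.$$

By (2.2), used also in the reverse order with $\phi\le1$,

$$|\mathrm{Cov}(f_{i,m},f_{j,l})|\le2c_{i,m}c_{j,l}\min\{\rho_{j-i}2^{l-m},\,2^{-|l-m|}\}\qquad(i\le j).\tag{2.5}$$

Fix $L\in\{2,4,8,\dots\}$ such that $G=J\cap[2^L,2^{2L})$ is not empty. Put

$$T_L=\sum_Ga_i,\qquad V_L=\sum_Ga_i^{\delta-1}\mathrm Ef_i^2,\qquad t(i)=\Big\lceil\frac L{T_L}\sum_{k\in G,\,k\le i}a_k\Big\rceil.$$

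The function $t$ is non-decreasing with values in $\{1,\dots,L\}$. On each of its level sets $G_t$ we have $\sum_{G_t}a_i\le T_L/L+2^{-L}$.

Sort the pairs $(i,m)$, $i\in G$, by the residue of $m+t(i)$ modulo $4L$. By the Schwarz inequality, $\mathrm{Var}(\sum_Gf_i)$ is at most $4L$ times the sum of the variances of the class sums. Two kinds of covariance occur within a class.

First suppose $m+t(i)\ne l+t(j)$. Then $|l-m|\ge3L$. Since $|G|\le2^{2L}$, the second bound in (2.5) shows that all such terms together contribute at most $C2^{-L}V_L$.

Next suppose $m+t(i)=l+t(j)=d$. For $i\le j$ we have $l-m=-|t(i)-t(j)|$. Put $x_i=c_{i,d-t(i)}$, read as 0 if $d<t(i)$. The terms with this $d$ contribute at most

$$2\sum_{i,j\in G}\rho_{|i-j|}2^{-|t(i)-t(j)|}x_ix_j.\tag{2.6}$$

The part of (2.6) with $|i-j|<2^{L/2}$ is at most

$$C2^{(1-\delta)L/2}\sum x_i^2\le C2^{-(1-\delta)L/2}\sum a_i^{\delta-1}x_i^2.$$

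In the remaining part, $\rho_{|i-j|}\le\gamma_{L/2}^\delta|i-j|^{-\delta}$. We use the Hardy–Littlewood inequality ([4], Theorem 381),

$$\sum_{i\ne j}|x_iy_j||i-j|^{-\delta}\le C\|x\|_{\ell^p}\|y\|_{\ell^p},\qquad p=2/(2-\delta).$$

Hölder's inequality gives $\|x1_{G_t}\|_{\ell^p}^2\le(\sum_{G_t}a_i)^{1-\delta}\sum_{G_t}a_i^{\delta-1}x_i^2$. Apply these two inequalities on each $G_t\times G_{t'}$ and sum with the weights $2^{-|t-t'|}$. The remaining part is then at most

$$C\gamma_{L/2}^\delta(T_L/L+2^{-L})^{1-\delta}\sum a_i^{\delta-1}x_i^2.$$

Summing over $d$, we obtain

$$\mathrm E\Big(\sum_Gf_i\Big)^2\le C\kappa_LV_L,\qquad\kappa_L=(L\gamma_{L/2})^\delta T_L^{1-\delta}+L2^{-(1-\delta)L/2}.$$

The indices $i\le3$ affect only the constant. By the Minkowski and Schwarz inequalities, it remains to bound $\sum_L\kappa_L$.

In case (a), $\sum_LL\gamma_{L/2}<\infty$ by condensation and $\sum_LT_L\le1$, so Hölder's inequality applies. In case (b), $L\gamma_{L/2}$ is bounded and $T_L\le\min(1,D2^{2L}/n)$. All non-empty blocks but the last have $2^{2L}\le n$, so $\sum_LT_L^{1-\delta}\le C$. ∎

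**LEMMA 2.2.** *Let $0<\delta<1$ and let $\{a_n\}$ be positive and non-increasing. Let $W_1,W_2,\dots$ be disjoint intervals with $\sum_{W_k}a_n\le2$, on whose subintervals* (2.4) *holds with a common constant. Let $B_n$ be $\mathcal A_n$-measurable square matrices of a fixed size, with*

$$\sum a_n^{\delta-1}\mathrm E\|B_n-\mathrm EB_n\|^2<\infty.$$

*Write $B_J$ and $\bar B_J$ for the ordered products of $B_n$ and of $\mathrm EB_n$ over an interval $J$. Suppose $\|\bar B_J\|\le K$ for all $J$, where $K\ge1$. Then*

$$\Delta_k:=\max\{\|B_J-\bar B_J\|:J\text{ an initial segment of }W_k\}\to0\quad a.s.$$

PROOF. Attach to $i\in W_k$ the point $\sum_{n\in W_k,\,n<i}a_n$ of $[0,2)$. Bisect $[0,2)$ repeatedly, stopping at pieces which contain at most one point. This gives a finite binary tree of intervals $J$, some possibly empty. A node of depth $d$ has $\sum_Ja_n\le2^{3-d}$, because its parent has at least two points and $a_n$ is non-increasing.

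Put $D_J=B_J-\bar B_J$ and

$$L_J=\sum_{n\in J}\bar B_{\{i\in J:i<n\}}(B_n-\mathrm EB_n)\bar B_{\{i\in J:i>n\}},\qquad R_J=D_J-L_J.$$

Let $e_d$ and $s_d$ be the sums of $\|L_J\|^2$ and of $\|R_J\|$ over the nodes of depth $d$. Applying (2.4) to each matrix entry gives

$$\mathrm Ee_d\le C2^{-(1-\delta)d}\sum_{W_k}a_n^{\delta-1}\mathrm E\|B_n-\mathrm EB_n\|^2.$$

Put $\lambda=2^{-(1-\delta)/4}$ and $H_k=(\sum_d\lambda^{-2d}e_d)^{1/2}$. Then $\sum_k\mathrm EH_k^2<\infty$, so $H_k\to0$ a.s.

At a leaf $R_J=0$. At a node with children $J',J''$,

$$R_J=R_{J'}\bar B_{J''}+\bar B_{J'}R_{J''}+D_{J'}D_{J''}.$$

Iterating this identity and merging adjacent factors $\bar B$, we find

$$s_d\le K^2\sum_{h>d}(e_h+s_h^2).$$

Once $H_k\le(1-\lambda^2)/(2K^2)$, induction from the deepest level gives $s_d\le\lambda^dH_k$. Hence $\|D_J\|\le2\lambda^dH_k$ at depth $d$.

An initial segment of $W_k$ is a disjoint union of nodes of distinct depths. Expanding the product of the corresponding $\bar B_J+D_J$ yields

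$$\Delta_k\le K\Big\{\prod_{d\ge0}(1+2K\lambda^dH_k)-1\Big\}\to0.\qquad∎$$

The next two lemmas supply the material for the examples.

**LEMMA 2.3.** *Let $W_k$ be disjoint intervals and $\zeta_k$ independent fair signs. Given the signs, let the $Y_n\in\{0,1\}$ be independent, with*

$$P(Y_n=1|\zeta)=p_n(1+b_n\zeta_k)\quad(n\in W_k),\qquad0<p_n\le\tfrac12,\quad0<b_n\le1,$$

*and $Y_n=0$ outside the intervals. Then:*

(i) $\phi(\mathcal F_1^n,\mathcal F_{n+1}^\infty)\le1/2$ *for all $n$;*

(ii) *for $i<j$, $\phi(\mathcal A_i,\mathcal A_j)\le b_ib_jp_j$ if $i,j$ lie in the same $W_k$, and it is $0$ otherwise;*

(iii) *for $n\in W_k$, the variable $Z_n=(Y_n-p_n)/(p_nb_n)$ satisfies $\mathrm E[Z_n|\zeta]=\zeta_k$ and $\mathrm EZ_n^2\le1/(p_nb_n^2)$.*

PROOF. At most one sign acts on both sides of a cut. The conditional law of the future is therefore a mixture $\lambda Q_++(1-\lambda)Q_-$ of two fixed laws, and the unconditional law has $\lambda=1/2$. This proves (i).

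For (ii), we have $P(Y_j=1|Y_i)-p_j=p_jb_j\mathrm E[\zeta_k|Y_i]$, and $|\mathrm E[\zeta_k|Y_i]|$ equals $b_i$ or $p_ib_i/(1-p_i)$. Assertion (iii) is immediate. ∎

Let $P$ be the law of a finite sequence with finitely many values. Cut the sequence at some place, and consider the conditional laws of the future given two pasts of positive probability. Let $\tau(P)$ be the largest total variation distance between two such laws, over all cuts. It bounds the $\phi$-coefficient across every cut.

**LEMMA 2.4.** *For every $\beta>0$ there is a random sequence $(\xi_i,\eta_i)_{i\le n}$ of pairs of signs, with a positive density $F$ relative to the uniform law, such that:*

(i) *each of $\xi=(\xi_i)$ and $\eta=(\eta_i)$ is uniform on $\{\pm1\}^n$;*

(ii) $\mathrm E\xi_i\eta_j=0$ *for $j\le i$;*

(iii) $\sum_{i,j}\mathrm E\xi_i\eta_j\ge n/512$;

(iv) *$\tau\le\beta$, and changing one pair changes $\log F$ by at most $\beta$.*

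PROOF. Let $L$ be a large integer and $\epsilon=1/(16L)$. For each law below, $S_\xi$ and $S_\eta$ denote the sums of the $\xi_i$ and of the $\eta_i$, divided by the square root of the length.

Let $P_0$ be the uniform law of one pair. Given $P_l$, of length $n_l$, let $Q=P_l^{\otimes R}$ with $R$ large, and put

$$h=\sin S_\xi-\mathrm E_Q[\sin S_\xi|\eta],\qquad g=\sin S_\eta-\mathrm E_Q[\sin S_\eta|\xi].$$

For two consecutive strings $w=(\xi,\eta)$ and $w'=(\xi',\eta')$ define

$$P_{l+1}(w,w')=Q(w)Q(w')\{1+\epsilon h(w)g(w')\}.\tag{2.7}$$

Since $\mathrm E_Q[g|\xi]=\mathrm E_Q[h|\eta]=0$, both $(w,\xi')$ and $(\eta,w')$ have the same laws as under $Q\otimes Q$. Thus (i) and (ii) hold for every $P_l$. We show that $P_L$ satisfies (iii) and (iv).

Let $\kappa_l$ be the larger of $\|\mathrm E[S_\xi|\eta]\|_2$ and $\|\mathrm E[S_\eta|\xi]\|_2$ under $P_l$. Taking independent copies does not change this quantity. The factor in (2.7) differs from 1 by at most $4\epsilon$. Testing against functions of unit $L^2$-norm therefore gives $\kappa_{l+1}\le\kappa_l+4\epsilon$, so $\kappa_l\le1/4$ for $l\le L$.

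From $x\sin x\ge x^2-x^4/6$ and $\mathrm ES_\xi^4\le3$ we get $\mathrm E_Q[S_\xi h]\ge1/2-\kappa_l\ge1/4$. Likewise $\mathrm E_Q[S_\eta g]\ge1/4$. Each step increases $\mathrm ES_\xi S_\eta$ by

$$\tfrac\epsilon2\,\mathrm E_Q[S_\xi h]\,\mathrm E_Q[S_\eta g]\ge\epsilon/32.$$

This proves (iii).

Changing one of the $R$ copies changes $\sin S_\xi$ by at most $2(n_l/R)^{1/2}$. The same bound holds for $\mathrm E_Q[\sin S_\xi|\eta]$, because the copies are independent. The function $g$ is treated in the same way. We choose $R$ so large that changing one of the $2R$ copies in (2.7) changes $\log(1+\epsilon hg)$ by at most $\epsilon^2$. One pair then changes $\log F$ by at most $L\epsilon^2$.

Define $H_l$ like $\tau(P_l)$, but with the Hellinger distance. Fix a cut in, or at the end of, one of the $2R$ copies. Let $y$ be the rest of that copy and $z$ the later copies. Given a past $v$, the law of $(y,z)$ is proportional to

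$$(1+\epsilon hg)\,\mu_v(y)\,\nu(z),$$

where $\mu_v$ is a conditional law of $P_l$ and $\nu$ does not depend on $v$.

In the factor $1+\epsilon hg$, freeze the cut copy at a fixed value. This multiplies the conditional law by $1+O(\epsilon^2)$ and turns it into a product $\mu_v\otimes\nu_v$, with $\nu_v/\nu=1+O(\epsilon)$. The squared Hellinger distance is subadditive on products. Hence $H_{l+1}^2\le H_l^2+C\epsilon^2$ with an absolute constant.

It follows that $\tau(P_L)\le CH_L\le CL^{-1/2}$, and (iv) holds for large $L$. ∎

**LEMMA 2.5.** *Suppose $\phi(\mathcal F_1^m,\mathcal F_{m+1}^\infty)\le\varphi<1$ for all $m$. Let $S_k=f_1+\dots+f_k$ and $s=\max_{0\le m<k\le n}\|S_k-S_m\|_2$. Then, with $C$ depending only on $\varphi$,*

$$P\Big(\max_{k\le n}|S_k|>x\Big)\le Cs^2x^{-2},\qquad\mathrm ES_n^4\le C\Big(s^4+\sum_{i\le n}\mathrm Ef_i^4\Big).$$

PROOF. Splitting according to the first $k$ with $|S_k|>x$ gives

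$$(1-\varphi-4s^2x^{-2})P(\max|S_k|>x)\le P(|S_n|>x/2)\le4s^2x^{-2}.$$

This implies the first inequality.

Choose $\lambda=\lambda(\varphi)$ so that $P(\max_{m<k\le n}|S_k-S_m|>\lambda s)\le(1-\varphi)/2$ for all $m$. Given $\mathcal F_1^m$, this event has probability at most $(1+\varphi)/2$.

Let $t_0=0$, and let $t_{j+1}$ be the first $k\in(t_j,n]$ with $|S_k-S_{t_j}|>\lambda s$. Let $t_\nu$ be the last of these times. Given the past up to $t_j$, the number $\nu-j$ has a geometrically bounded tail. Moreover,

$$|S_n|\le(\nu+1)\lambda s+\sum_{j=1}^\nu|f_{t_j}|,\qquad\Big(\sum_{j=1}^\nu|f_{t_j}|\Big)^4\le C\sum_{j=1}^\nu(\nu-j+1)^6f_{t_j}^4,$$

the latter by Hölder's inequality. Conditioning the $j$-th term at $t_j$ proves the second inequality. ∎

## 3. Main result

We use the assumptions of [14] with their original labels, but allow any $0<\delta<1$. We abbreviate $A_n(Y_n)$ and $\Gamma_n(Y_n)$ to $A_n$ and $\Gamma_n$.

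**ASSUMPTIONS.**

(A1) The $a_n$ are positive and decreasing, and $\sum a_n=\infty$.

(A2) $\sum a_n^{1+\delta}<\infty$.

(A3) $\sup a_n^\delta(a_{n+1}^{-1}-a_n^{-1})<\infty$.

(B1) $\Phi_n(x,y)=(x-\theta_n)A_n(y)+\Gamma_n(y)$, with constant vectors $\theta_n$, Borel $N\times N$ matrices $A_n(y)$ and Borel vectors $\Gamma_n(y)$.

(B2) $\sum a_n^{1+\delta}\mathrm E\|A_n\|^2<\infty$.

(B3) Almost surely, $\langle xA_n,x\rangle\ge0$ for all $x$ and $n$.

(B4) For some $\alpha_0>0$, $\langle x\mathrm EA_n,x\rangle\ge\alpha_0\|x\|^2$ for all $x$ and $n$.

(B5) $\mathrm E\Gamma_n\to0$.

(B6) $\sum a_n^{1+\delta}\mathrm E\|\Gamma_n-\mathrm E\Gamma_n\|^2<\infty$.

(B7) $\|\theta_{n-1}-\theta_n\|=o(a_n)$.

(C1) $\limsup_n\phi(\mathcal F_1^n,\mathcal F_{n+n_0}^\infty)<1$ for some $n_0\ge1$.

By a *divergent scheme* we mean a procedure with $N=1$, $A_n=1$, $\theta_n=0$, $Y_n\in\{0,1\}$ and $\mathrm E\Gamma_n=0$, which satisfies all these assumptions and has $\limsup|X_n|=\infty$ a.s.

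**THEOREM.** *Let $0<\delta<1$ and let $\{r_n\}$ be a rate.*

(i) *If $\sum r_n^{1/\delta}=\infty$, there is a divergent scheme with $\rho_n\le r_n$ for all $n\ge1$.*

(ii) *Suppose that $\sum r_n^{1/\delta}<\infty$, that $n^\delta r_n$ is non-increasing, and that $\rho_n\le r_n$. Then* (A1), (A2), (B1), (B2) *and* (B4) *to* (B7) *imply $\|X_n-\theta_n\|\to0$ a.s.*

PROOF OF (i). We first note a consequence of the recursion $X_n=(1-a_n)X_{n-1}-a_n\Gamma_n$. Let $W=(s,t]$, with $a_n\le1/2$ on $W$ and $\sum_Wa_n\le2$. Then

$$|X_s|+|X_t|\ge\Big|\sum_Ww_n\Gamma_n\Big|,\qquad w_n=a_n\prod_{l=n+1}^t(1-a_l)\in[e^{-4}a_n,a_n].\tag{3.1}$$

Put $s_n=\min(r_n^{1/\delta},1/n)$. By condensation, $\sum s_n=\infty$. The numbers $\omega_n=(1+s_1+\dots+s_n)^{-1}$ decrease to 0, and $\sum\omega_ns_n=\infty$ by the Abel–Dini theorem.

Let $u_n=\max(\omega_ns_n,n^{-1-\delta})$, which is non-increasing and at most $1/n$. Let $\lambda$ be the piecewise linear function with $\lambda(2^k)=1/u_{2^{k+1}}$ for $k\ge0$. Then

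$$1/u_n\le\lambda(n)\le1/u_{4n},\qquad0\le\lambda(n+1)-\lambda(n)\le16n^\delta.$$

The gains $a_n=1/(n+\lambda(n))$ therefore satisfy $u_{4n}/2\le a_n\le\min(u_n,1/(2n))$, and (A1) to (A3) hold.

Let $\Lambda=\{n:a_n\le\omega_ns_n\}$. Outside $\Lambda$ we have $a_n\le n^{-1-\delta}$, which is summable. Hence there are disjoint intervals $W_k$ with

$$\sum_{W_k}a_n\le2,\qquad\sum_{W_k\cap\Lambda}a_n\ge\tfrac12,\qquad\omega_n^\delta\le k^{-4}\ \text{ on }W_k.$$

Apply Lemma 2.3 with $b_n=1$ and $p_n=s_n^\delta/2$. Then (C1) holds, and $\phi(\mathcal A_i,\mathcal A_j)\le r_j\le r_{j-i}$ for $i<j$.

Put $\Gamma_n=kZ_n$ on $W_k\cap\Lambda$ and $\Gamma_n=0$ elsewhere. Condition (B6) follows from

$$\sum a_n^{1+\delta}\mathrm E\Gamma_n^2\le\sum_k2k^2\sum_{W_k\cap\Lambda}a_n\omega_n^\delta\le4\sum k^{-2}.$$

The other conditions on $\Phi_n$ are clear.

If $\zeta_k=-1$, then $Z_n=-1$ throughout $W_k$, and the right side of (3.1) is at least $e^{-4}k/2$. This happens infinitely often a.s.

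PROOF OF (ii). We have $\gamma_k\le2^kr_{2^k}^{1/\delta}$, which is summable. Thus Lemma 2.1 (a) applies.

Put $T_n=I-a_n\mathrm EA_n$ and $t_n=a_1+\dots+a_n$. By (B4),

$$\|T_n\|^2\le1-2\alpha_0a_n+a_n^2\mathrm E\|A_n\|^2.$$

By (B2) the last term is summable. Hence there are constants $K_s\downarrow1$ with

$$\|T_{s+1}\cdots T_n\|\le K_se^{-\alpha_0(t_n-t_s)}.\tag{3.2}$$

Let $d_n=\theta_{n-1}-\theta_n$, and define non-random vectors by $m_0=0$ and

$$m_n=(m_{n-1}+d_n)T_n-a_n\mathrm E\Gamma_n.$$

By (3.2), (B5) and (B7),

$$\|m_n\|\le K_0\sum_{k\le n}e^{-\alpha_0(t_n-t_k)}(\|d_k\|+a_k\|\mathrm E\Gamma_k\|)\to0.$$

The difference $z_n=X_n-\theta_n-m_n$ satisfies $(z_n,1)=(z_{n-1},1)B_n$, where

$$B_n=\begin{pmatrix}I-a_nA_n&0\\v_n&1\end{pmatrix},\qquad v_n=-a_n(m_{n-1}+d_n)(A_n-\mathrm EA_n)-a_n(\Gamma_n-\mathrm E\Gamma_n).$$

Here $\mathrm EB_n=\mathrm{diag}(T_n,1)$, and (B2) and (B6) give $\sum a_n^{\delta-1}\mathrm E\|B_n-\mathrm EB_n\|^2<\infty$.

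Divide the sufficiently large integers into consecutive intervals $W_k$ with $1\le\sum_{W_k}a_n\le2$. Lemma 2.2 gives $\Delta_k\to0$ a.s. For $n\in W_k=(s,t]$,

$$\|z_n\|\le\left(K_se^{-\alpha_0(t_n-t_s)}+\Delta_k\right)\|z_s\|+\Delta_k.\tag{3.3}$$

At $n=t$ the factor of $\|z_s\|$ is at most $e^{-\alpha_0}+o(1)$. So $z_n\to0$ along the endpoints of the intervals, and then by (3.3) along all integers. ∎

**REMARK.** Part (ii) uses none of (A3), (B3) and (C1). The scheme in part (i) satisfies all three, with $n_0=1$ in (C1).

## 4. Applications

**I. *The usual gains.*** The gains in the example of Section 3 depend on the rate. For fixed gains such as $n^{-t}$, $(1+\delta)^{-1}<t\le1$, the boundary is different.

**THEOREM 4.1.** *Let $0<\delta<1$. Let the gains satisfy* (A1), (A2) *and $D:=\sup(a_{n+1}^{-1}-a_n^{-1})<\infty$.*

(i) *Let $\{r_n\}$ be a rate with $\inf r_{2n}/r_n>0$ and $\limsup(n\log n)^\delta r_n=\infty$. Then there is a divergent scheme with these gains and with $\rho_n\le r_n$.*

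(ii) *If $\rho_n=O((n\log n)^{-\delta})$, then* (B1), (B2) *and* (B4) *to* (B7) *imply $\|X_n-\theta_n\|\to0$ a.s.*

PROOF OF (i). Replacing $r_n$ by $\min(r_n,n^{-\delta})$ preserves the hypotheses. Choose $\kappa\in(0,1)$ with $r_{2n}\ge\kappa r_n$ for all $n$.

For large $m$, let $q$ be the largest integer with $r_m\kappa^{-2q}\le1/2$, and put $n=qm$. Then $q\ge c\log m$ for a constant $c>0$. Hence $n^\delta r_m$ is unbounded as $m\to\infty$.

Let $s$ be the last index with $a_s^{-1}<2n$, and let $W=(s,s+n]$. On $W$ we have $2n\le a_i^{-1}\le(2+D)n$. Choose values $m=m_k$ for which the resulting intervals $W_k$ are disjoint and $n^\delta r_m\ge k^4$.

Divide $W_k$ into $q$ consecutive groups of length $m$. Apply Lemma 2.3 with

$$b_i=\kappa^{q-u},\qquad p_i=r_m/b_i^2\qquad\text{in the $u$-th group}.$$

If $i<j$ lie in the groups $u\le v$, then $j-i\le2^{v-u}m$. Therefore

$$\phi(\mathcal A_i,\mathcal A_j)\le b_ib_jp_j=\kappa^{v-u}r_m\le r_{j-i}.$$

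Put $\Gamma_i=kZ_i$ on $W_k$ and $\Gamma_i=0$ elsewhere. Since $\mathrm EZ_i^2\le1/r_m$,

$$\sum_{W_k}a_i^{1+\delta}\mathrm E\Gamma_i^2\le\frac{k^2}{n^\delta r_m}\le k^{-2},\qquad\mathrm E\Big(\sum_{W_k}w_i(\Gamma_i-k\zeta_k)\Big)^2\le\frac{k^2}{nr_m}\le k^{-2}.$$

The first bound gives (B6). The second shows that $\sum_{W_k}w_i(\Gamma_i-k\zeta_k)\to0$ a.s. Since $\sum_{W_k}w_i\ge e^{-4}/(2+D)$, divergence follows from (3.1).

PROOF OF (ii). We have $a_n/a_{n+1}\le1+Da_n$. The gains therefore vary by a factor of at most $e^{2D}$ on an interval with $\sum a_n\le2$. The proof in Section 3 applies with Lemma 2.1 (b) in place of (a). ∎

**REMARK.** The regularity of $n^\delta r_n$ cannot simply be deleted from the Theorem of Section 3. Let $N_k=2^{k^3}$ and $r_n^{1/\delta}=\sum_kk^{-2}N_k(N_k+n)^{-2}$. Then $\sum r_n^{1/\delta}<\infty$, yet Theorem 4.1 (i) applies.

**II. *The strong law of large numbers.*** For $N=1$, $a_n=1/n$, $A_n=1$ and $\theta_n=0$, we have $X_n=-n^{-1}\sum_{i\le n}\Gamma_i$. With $\delta=1$, (B6) is Kolmogorov's condition. The next theorem determines the critical power for the strong law of [5], which is Lemma 2.5 of [14].

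**THEOREM 4.2.**

(i) *Let $\{r_n\}$ be a rate with $\limsup n^{3/2}r_n=\infty$. There are a $\phi$-mixing sequence $Y_n\in\{0,1\}$ with $\rho_n\le r_n$ and centered $f_n$ such that*

$$\sum n^{-2}\mathrm Ef_n^2<\infty,\qquad\limsup\Big|\frac1n\sum_{i\le n}f_i\Big|=\infty\quad a.s.$$

(ii) *Assume* (C1) *and $\rho_n=O(n^{-3/2}(\log n)^{-4})$. If the $f_n$ are centered, $0<k_n\uparrow\infty$ and $\sum k_n^{-2}\mathrm Ef_n^2<\infty$, then $k_n^{-1}\sum_{i\le n}f_i\to0$ a.s.*

PROOF OF (i). Call the law $P$ of a finite string of non-constant bits *admissible* if $\phi(\mathcal A_i,\mathcal A_j)\le r_{j-i}$ for all $i<j$. Let $K(P)$ be the maximum of $\mathrm{Var}(\sum c_iY_i)/\sum c_i^2\mathrm{Var}Y_i$ over non-zero coefficient vectors. Put $c=1/5120$.

We claim that for each admissible $P$ and each $\beta>0$ there is a law $P'$ such that

(I) $P'$ is admissible;

(II) $K(P')\ge K(P)+c^2$;

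(III) $\tau(P')\le\tau(P)+5\beta$.

The construction adds rare bits whose sum is correlated with the sum of the old ones. Write $K=K(P)$. Choose $U=\sum c_i(Y_i-\mathrm EY_i)$ with $\mathrm EU^2=1$ and $\sum c_i^2\mathrm{Var}Y_i=1/K$. For a large integer $M$ we use two kinds of string.

- An *old string* has the law $\Pi_1=P^{\otimes M}$. Let $S$ be $M^{-1/2}$ times the sum of the $M$ copies of $U$, and let $\psi=(\sin S-\mathrm E\sin S)/2$.
- A *new string* has the law $\Pi_2$ of $M$ independent bits of mean $1/M$. Let $Z$ be the standardized number of ones, and let $\chi$ be the centered indicator that there is at least one.

Both $\psi$ and $\chi$ are centered and bounded by 1. Take $(\xi_i,\eta_i)_{i\le n}$ from Lemma 2.4. Given these signs, draw $2n$ independent strings with the laws

$$(1+\xi_1\psi)\Pi_1,\quad(1+\eta_1\chi)\Pi_2,\quad\dots,\quad(1+\xi_n\psi)\Pi_1,\quad(1+\eta_n\chi)\Pi_2.$$

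Let $P'$ be the law of their concatenation. Its length is $C_1M$, where $C_1$ does not depend on $M$.

*Proof of* (I). Each string has the marginal law $\Pi_1$ or $\Pi_2$. By Lemma 2.4 (i) and (ii), two different strings are independent unless they are the $i$-th old and the $j$-th new one, with $i<j$. In that case their joint density is $1+\mathrm E[\xi_i\eta_j]\psi\chi$. For a bit $Y$ of the former and a bit $Y'$ of the latter,

$$|P(Y'=1|Y)-1/M|\le|\mathrm E_{\Pi_1}[\psi|Y]|\,|\mathrm E_{\Pi_2}[\chi Y']|\le\|U\|_\infty M^{-3/2}.$$

Here we used that resampling one copy of $P$ changes $\psi$ by at most $\|U\|_\infty M^{-1/2}$. By the hypothesis on the rate, the last bound is at most $r_{C_1M}$ for arbitrarily large $M$. We take such an $M$.

*Proof of* (II). As $M\to\infty$, we have $\mathrm E[Z\chi]\to e^{-1}$ and, by the central limit theorem, $\mathrm E[S\psi]\to e^{-1/2}/2$. We may therefore assume that their product exceeds $1/10$.

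Let $\bar S$ and $\bar Z$ be $n^{-1/2}$ times the sums of the $n$ copies of $S$ and of $Z$. Each has variance 1, and $\mathrm E\bar S\bar Z\ge c$ by Lemma 2.4 (iii).

The variable $V=K\bar S+c\bar Z$ is a linear combination of centered bits, and the variances of its terms add up to $K+c^2$. On the other hand, $\|V\|_2\ge\mathrm EV\bar S\ge K+c^2$. This proves (II).

*Proof of* (III). Let the cut lie in, or at the end of, the $k$-th pair of strings. Condition on the past bits and also on $(\xi_i,\eta_i)_{i<k}$.

In the density $F$, freeze the $k$-th pair of signs at $(1,1)$. By Lemma 2.4 (iv), this multiplies the conditional law by a factor between $e^{-2\beta}$ and $e^{2\beta}$. It thus moves the law by at most $2\beta$ in total variation.

After freezing, the $k$-th pair of strings has the law $\Pi_1\otimes\Pi_2$ and is independent of the other pairs of strings and their signs. For two different pasts, the laws of its remainder differ by at most $\tau(P)$. The laws of the later strings differ by at most $\beta$, again by Lemma 2.4 (iv). The total is at most $\tau(P)+5\beta$. Averaging over the earlier signs proves (III).

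Now start from one fair bit and apply the claim repeatedly with small $\beta$. For each $k$ this gives an admissible $P_k$ with $K(P_k)\ge k^4$ and $\tau(P_k)\le2^{-k}$.

Replace $P_k$ by sufficiently many independent copies. We may then assume that its length satisfies $n_k\ge2n_{k-1}$. By the central limit theorem, we may also assume that there is a linear combination $U_k$ of its centered bits with $P(|U_k|\ge1)\ge1/4$, the variances of whose terms add up to at most $k^{-4}$.

Place independent strings with the laws $P_k$ on the intervals $(n_k,2n_k]$, and let the $f_i$ be the terms of $kn_kU_k$. Put $Y_i=f_i=0$ elsewhere. Then $\rho_n\le r_n$. The sequence is $\phi$-mixing, because its coefficient across a gap of length $n_k$ is at most $2^{-k}$. Also $\sum i^{-2}\mathrm Ef_i^2\le\sum k^{-2}$.

By the second Borel–Cantelli lemma, $|\sum_{n_k<i\le2n_k}f_i|\ge kn_k$ infinitely often a.s. This proves (i).

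PROOF OF (ii). By Kronecker's lemma, it suffices to show that $\sum f_n$ converges a.s. whenever the $f_n$ are centered and $\sum\mathrm Ef_n^2<\infty$. Discard finitely many indices and treat each residue class modulo $n_0$ separately. We may then assume the hypothesis of Lemma 2.5, and the bound on $\rho_n$ is preserved.

Fix $n$, and let $K\in[1,n]$ be the least constant for which $\mathrm{Var}(\sum_{i\le n}f_i)\le K\sum_{i\le n}\mathrm{Var}f_i$ always holds. By the maximal inequality of Lemma 2.5, it is enough to bound $K$ independently of $n$.

Let $J<J'$ be subintervals of $\{1,\dots,n\}$ of lengths at most $M=2^k$ and at distance at least $M$. For a family $f=(f_i)_{i\in J}$ put

$$Sf=\sum_J(f_i-\mathrm Ef_i),\qquad|f|_p=\Big(\sum_J\mathrm E|f_i|^p\Big)^{1/p},\qquad|f|_\infty=\max_J\|f_i\|_\infty.$$

Use the same notation for $g=(g_j)_{j\in J'}$. By (2.2),

$$|\mathrm E[Sf\,Sg]|\le CM^{-1/2}(k+1)^{-4}|f|_1|g|_\infty.\tag{4.1}$$

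Lemma 2.5 and Hölder's inequality give

$$\|Sf\|_4\le C(K^{1/2}|f|_2+|f|_4)\le CK^{1/2}M^{1/4}|f|_4.$$

Riesz–Thorin interpolation between $\|Sg\|_1\le2|g|_1$ and $\|Sg\|_2\le K^{1/2}|g|_2$ gives $\|Sg\|_{4/3}\le CK^{1/4}|g|_{4/3}$. Hence

$$|\mathrm E[Sf\,Sg]|\le CK^{3/4}M^{1/4}|f|_4|g|_{4/3}.\tag{4.2}$$

Inequalities (4.1) and (4.2) bound the operator $g\mapsto(\mathrm E[Sg|\mathcal A_i])_{i\in J}$ in the norms $|\cdot|_\infty$ and $|\cdot|_{4/3}$. Interpolate with the weights $1/3$ and $2/3$. The powers of $M$ cancel, and we obtain

$$|\mathrm E[Sf\,Sg]|\le CK^{1/2}(k+1)^{-4/3}|f|_2|g|_2.\tag{4.3}$$

Classify the pairs $(i,j)$ with $j-i\ge2$ by the largest $k$ for which $\lfloor j/2^k\rfloor-\lfloor i/2^k\rfloor\ge2$. This divides them into products $J\times J'$ of dyadic intervals, intersected with $\{1,\dots,n\}$, to which (4.3) applies. For each $k$, an interval occurs at most twice on each side.

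The pairs with $|i-j|\le1$ contribute at most $3\sum\mathrm{Var}f_i$. Summing (4.3) therefore yields

$$K\le3+CK^{1/2}\sum_{k\ge0}(k+1)^{-4/3}.$$

Hence $K$ is bounded independently of $n$. ∎

**REMARK.** For a rate $\{r_n\}$ with $\rho_n\le r_n$, the condition $\sum r_n^q<\infty$ together with (C1) guarantees the strong law if $q<2/3$, and does not if $q>2/3$. The case $q=2/3$ is not decided here.

## References

[1] BRADLEY, R. C.: *Basic properties of strong mixing conditions. A survey and some open questions*, Probab. Surveys, **2** (2005), 107–144.

[2] BRADLEY, R. C. and BRYC, W.: *Multilinear forms and measures of dependence between random variables*, J. Multivariate Anal., **16** (1985), 335–367.

[3] GYÖRFI, L.: *Stochastic approximation from ergodic sample for linear regression*, Z. Wahrsch. Verw. Gebiete, **54** (1980), 47–55.

[4] HARDY, G. H., LITTLEWOOD, J. E. and PÓLYA, G.: Inequalities, 2nd ed., Cambridge University Press, 1952.

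[5] IOSIFESCU, M. and THEODORESCU, R.: Random Processes and Learning, Springer, 1969.

[6] KOURITZIN, M. A. and SADEGHI, S.: *Convergence rates and decoupling in linear stochastic approximation algorithms*, arXiv:1501.02414 (2015).

[7] LYONS, T. J. and YANG, D.: *The partial sum process of orthogonal expansions as geometric rough process with Fourier series as an example—an improvement of Menshov–Rademacher theorem*, arXiv:1109.1072.

[8] NGUYEN, H. H., NGUYEN, Q. D. T., NGUYEN, D. A. and MAGULURI, S. T.: *Almost sure convergence of stochastic approximation: an interplay of noise and step size*, arXiv:2602.10580 (2026).

[9] PELIGRAD, M.: *An invariance principle for $\phi$-mixing sequences*, Ann. Probab., **13** (1985), 1304–1313.

[10] RIO, E.: *Covariance inequalities for strongly mixing processes*, Ann. Inst. H. Poincaré Probab. Statist., **29** (1993), 587–597.

[11] ROBBINS, H. and MONRO, S.: *A stochastic approximation method*, Ann. Math. Statist., **22** (1951), 400–407.

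[12] UTEV, S. A.: *On the central limit theorem for $\varphi$-mixing arrays of random variables*, Theory Probab. Appl., **35** (1990), 131–139.

[13] WALK, H. and ZSIDÓ, L.: *Convergence of the Robbins–Monro method for linear problems in a Banach space*, J. Math. Anal. Appl., **139** (1989), 152–177.

[14] WATANABE, M.: *An almost sure convergence theorem in a stochastic approximation method with dependent random variables*, Bull. Math. Statist., **18**, No. 3–4 (1979), 95–112.
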